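# Counting the Neurons Needed for Exact Interpolation with Shallow ReLU Networks: A Sign Pattern Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many neurons a single hidden layer network with (leaky) ReLU activations needs in order to fit every real labeling of $N$ given points in $\mathbb R^d$. For points in general position, the known answer lies between $N/(d+1)$ and $4\lceil N/d\rceil$. We remove the factor of four. In every fixed dimension, $(1+o(1))N/d$ neurons suffice for every point set in general position, and more generally whenever each hyperplane contains $o(N)$ of the points. No randomness or genericity is assumed. An extension to well spread sets, such as integer grids, gives the exact asymptotic count $(1+o(1))N/(d+1)$. The proofs divide the neurons into convex families according to their sign patterns, and then select a small number of patterns by combinatorial means.

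## I. Introduction

The number of data points that a network can memorize is among the oldest measures of its expressive power [1]. Baum [2] showed that about $N/d$ threshold neurons fit any binary labels on any $N$ points in general position. For real labels and ReLU neurons, Bubeck, Eldan, Lee and Mikulincer [3] obtained $4\lceil N/d\rceil$. Counting parameters rules out only widths below $N/(d+1)$. This leaves open whether a shallow ReLU network can put essentially all of its parameters to use on an arbitrary data set.

Our starting point is the observation of Kumar and Haupt [4] that the neurons with a given sign pattern on the data form a convex set, on which the output is linear in the weights. They combine all of these sets to describe an atomic norm. We ask how few of the sets generate every label vector. Two neurons with the same pattern and opposite signs generate a linear space, but they spend $2(d+1)$ parameters on $d+1$ labels. We show that along a suitable *chain* of sign patterns, one neuron per pattern fits $d$ labels.

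The main difficulty is that a chain may exist only after some of the other data points are set aside. We show that many chains can be made to set aside the same small collection of points, which is then cheap to repair.

### A. Problem Statement

Fix $d\ge2$ and $\alpha\neq1$. Let $\sigma(t)=t$ for $t\ge0$ and $\sigma(t)=\alpha t$ for $t<0$, so that $\alpha=0$ gives the ReLU. Let $X\subset\mathbb R^d$ be a set of $N$ points. A function $y:X\to\mathbb R$ is *realized on $X$ by $m$ neurons* if
$$y(x)=\sum_{j=1}^m v_j\,\sigma(g_j(x))\qquad\text{for all }x\in X,$$
for some real numbers $v_j$ and affine functions $g_j$. Let $m(X)$ be the least $m$ such that every $y$ is realized on $X$ by $m$ neurons. Allowing an output bias would change $m(X)$ by at most one. The set $X$ is in *general position* if any $d+1$ or fewer of its points are affinely independent.

Our aim is to find the leading behavior of $m(X)$ as $N\to\infty$ with $d$ fixed. Theorem 1 gives
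$$\frac{N}{d+1}\le m(X)\le(1+o(1))\frac Nd$$
whenever each hyperplane contains $o(N)$ points of $X$. Theorem 2 shows that well spread sets attain the lower bound asymptotically.

## II. Related Works

A triangular construction fits real labels on any $N$ distinct points with $N$ ReLU neurons [5], and this is essentially optimal when $d=1$ [6]. Baum's theorem was carried over to ReLU classifiers in [7]. For random inputs, widths of order $N/d$ up to logarithmic factors suffice even in the kernel regime [8]. Deeper networks obey different trade-offs; see [9] and its references.

The closest works are [3] and [10]. To our knowledge, the bound $4\lceil N/d\rceil$ of [3] is the best previous one for ReLU networks and arbitrary points in general position. Madden and Thrampoulidis [10] show that about $2N/d$ neurons suffice for generic points, provided the activation is analytic near some point and is not a polynomial of low degree there. For large $N$ this excludes the ReLU. Their factor of two comes from doubling the width to cancel the network about which one linearizes, as in [3], [11]. Our constructions avoid this doubling. They also cover sets far from general position, to which neither result applies.

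The sign pattern decomposition of [4] also appears in [12]. Lemma 1(a) below is the "derivative neuron" of [3]. Our grouping of points that often occur together is in the spirit of the delta-system method [13], and the grid in Lemma 5 is related to the same-type lemma [14]. The second moment estimate in Section IV follows Kaufman's argument for projections [15].

## III. Main Results

### A. Interpolation Along a Chain of Sign Patterns

Let $Y\subset\mathbb R^d$ be finite. A *sign pattern* on $Y$ is a function $s:Y\to\{\pm1\}$ such that $s\ell>0$ on $Y$ for some affine $\ell$. As in [4], put $h(1)=1$ and $h(-1)=\alpha$. Then $\sigma(g)=h(s)g$ wherever $sg\ge0$.

**Lemma 1.**

(a) *If $s$ is a sign pattern on $Y$ and $g$ is affine, then $h(s)g$ is realized on $Y$ by two neurons. In particular, so is $g$. For affine $\ell$, the function $\mathbf 1[\ell>0]\,g$ agrees on $Y$ with two neurons plus an affine function.*

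(b) *A function supported on one point of $Y$ is realized on $Y$ by three neurons.*

*Proof.* (a) If $s\ell>0$ on $Y$, then $h(s)g=\sigma(t\ell+g)-\sigma(t\ell)$ on $Y$ for large $t$. The choice $s\equiv1$ gives $g$. The last claim follows from $h(s)=\alpha+(1-\alpha)\mathbf 1[s=1]$, applied to the pattern of $\ell-\tau$ for small $\tau>0$.

(b) Choose an affine $\ell$ that vanishes at the given point and has $|\ell|\ge1$ on the rest of $Y$. Then $\sigma(\ell+1)-2\sigma(\ell)+\sigma(\ell-1)$ equals $1-\alpha$ at that point and vanishes on the rest of $Y$. ∎

This gives a first pair of bounds, of which the lower one is the usual parameter count.

**Proposition 1.** *Every $X$ satisfies $m(X)\ge N/(d+1)$. If $X$ is in general position, then $m(X)\le2\lceil N/(d+1)\rceil$.*

*Proof.* Once the signs of $m$ neurons on $X$ are fixed, the output lies in a subspace of $\mathbb R^X$ of dimension at most $m(d+1)$. There are finitely many choices of signs, and finitely many proper subspaces cannot cover $\mathbb R^X$.

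For the upper bound, sort $X$ along a generic direction and cut it into consecutive groups of $d+1$ points, the last possibly smaller. Fit the first group by an affine function. Fit the residual on each later group by a term $\mathbf 1[\ell>0]\,g$ that vanishes on the earlier groups. Apply Lemma 1(a) and merge the affine terms. ∎

To go below two neurons per group, we use patterns that are related to one another. A *chain of length $\kappa$ on $Y$* consists of affine functions $\ell_1,\dots,\ell_\kappa$, disjoint sets $G_1,\dots,G_\kappa\subset Y$ of $d$ affinely independent points each, and a function $s:Y\to\{\pm1\}$, such that for every $j$,
$$s\ell_j<0\ \text{ on }G_1\cup\dots\cup G_{j-1},\qquad \ell_j=0\ \text{ on }G_j,\qquad s\ell_j>0\ \text{ on the rest of }Y.\tag{1}$$

**Lemma 2.** *Given a chain of length $\kappa$ on $Y$, every function $y$ that vanishes outside $G_1\cup\dots\cup G_\kappa$ is realized on $Y$ by $\kappa+3$ neurons.*

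*Proof.* Perturb $\ell_1$ by a small positive multiple of an affine function that equals $s$ on $G_1$. This shows that $s$ is a sign pattern. For affine $g$ put $\varphi_g=\max(0,-sg)$. Checking signs gives
$$\sigma(g)=h(s)g+(1-\alpha)\varphi_g .$$
In a linear combination of such identities, the terms $h(s)g$ merge into one. By Lemma 1(a), any linear combination of $\kappa+1$ functions $\varphi_g$ is therefore realized by $\kappa+3$ neurons.

Given $j$ and any $r:G_j\to[0,\infty)$, choose an affine $e$ with $-se=r$ on $G_j$, and let $g=e+t\ell_j$. By (1), for large $t$ the function $\varphi_g$ equals $r$ on $G_j$ and vanishes outside $G_1\cup\dots\cup G_j$. On $G_1\cup\dots\cup G_{j-1}$ it tends to $+\infty$ with $t$.

We build $f$ from such terms. Start with one term $-\varphi_g$, for $j=\kappa$, that makes the residual $y-f$ nonnegative on $G_\kappa$. Then proceed through $j=\kappa,\dots,1$. If $(-1)^{\kappa-j}(y-f)\ge0$ on $G_j$, add the term $(-1)^{\kappa-j}\varphi_g$ with $r=|y-f|$. This fits $G_j$ and changes nothing outside $G_1\cup\dots\cup G_j$. For large $t$ it also gives the residual on $G_{j-1}$ the sign required at the next stage. After $\kappa+1$ terms, $f=y$ on $Y$. ∎

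### B. Sharing the Points That Are Set Aside

A *$q$-block* of $X$ is a pair $(G,T)$ of disjoint subsets of $X$ such that every function vanishing outside $G$ is realized on $X\setminus T$ by $q$ neurons. By Lemma 2, a chain of length $\kappa$ on $X\setminus T$ gives a $(\kappa+3)$-block with $|G|=\kappa d$.

We say that $X$ *admits a step of rate $\omega$* if there is a nonempty $B\subset X$ such that every function vanishing outside $B$ is realized on all of $X$ by at most $\omega|B|$ neurons. In that case $m(X)\le m(X\setminus B)+\omega|B|$, since we may fit $X\setminus B$ first and then correct the values on $B$. If every subset of $X$ with at least $n_0$ points admits a step of rate $\omega$, then induction and Lemma 1(b) give
$$m(X)\le\omega N+3n_0.\tag{2}$$

In our blocks $T$ may be much larger than $G$. The next lemma shows that this does no harm if no point of $G$ predicts a part of $T$.

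**Lemma 3.** *Let $K,M$ be positive integers and let $A,C\ge1$. Put*
$$\theta=\frac1{4KA},\qquad p=\frac{\theta}{8CM},\qquad \gamma_*=\frac{p^{2M}}{M}.$$
*Let $N\ge1/\theta$, let $X_0\subset X$ have at most $\gamma_*N$ points, and let $\mathcal Q$ be a family of at most $CN$ subsets of $X$, each of size at most $M$.*

*Suppose there is a random $q$-block $(G,T)$ with $|G|=K$, together with a random $\mathcal T\subset\mathcal Q$ with $|\mathcal T|\le M$ and $T\subset X_0\cup\bigcup\mathcal T$, such that*
$$\Pr[x\in G]\le \frac AN,\qquad \Pr[x\in G,\ Q\in\mathcal T]\le\frac{\gamma_*}N\qquad\text{for all }x\in X,\ Q\in\mathcal Q.\tag{3}$$
*Then $X$ admits a step of rate $(q+3)/K$.*

*Proof.* Mark each member of $\mathcal Q$ independently with probability $p$. Let $R$ be the union of $X_0$ and the marked sets. Then $\mathbb E|R|\le\gamma_*N+pCMN\le\theta N/4$.

Independently of the marks, draw $n=\lceil\theta N/p^M\rceil$ independent copies $(G_i,T_i,\mathcal T_i)$. Accept copy $i$ if all members of $\mathcal T_i$ are marked and an independent coin of bias $p^{M-|\mathcal T_i|}$ succeeds. Given the draws, each copy is accepted with probability $p^M$, and two copies with $\mathcal T_i\cap\mathcal T_j=\emptyset$ are accepted independently. The expected number of accepted copies is $\mu=np^M\in[\theta N,2\theta N]$.

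Say that two copies collide if both are accepted and $G_i\cap G_j\neq\emptyset$. By (3), this has probability at most
$$p^{2M}\,\frac{KA}{N}+\frac{KM\gamma_*}{N}\le\frac{2p^{2M}KA}{N}.$$
The expected number of collisions is thus at most $\mu^2KA/N\le\mu/2$. Delete one copy from each collision, and let $t$ be the number of accepted copies that remain. Then $\mathbb Et\ge\theta N/2>\mathbb E|R|$, so some outcome has $t>|R|$.

In that outcome we have $t$ blocks with disjoint sets $G_i$ and with $T_i\subset R$. Let $B$ be the union of these $G_i$, and let $y$ vanish outside $B$. Realize $y\mathbf 1_{G_i}$ on $X\setminus T_i$ for each $i$ and add the networks. The sum equals $y$ on $X\setminus R$. Lemma 1(b) corrects the values on $R$ with $3|R|\le3t$ further neurons. The total is at most $(q+3)t$, while $|B|=Kt$. ∎

### C. Finding Chains in an Arbitrary Point Set

We use four classical results. The constants $\beta,\beta',C_d>0$ depend only on $d$.

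* **Beck's theorem** [16]. If no hyperplane contains more than $\beta N$ of $N$ points in $\mathbb R^d$, then the points span at least $\beta'N^d$ distinct hyperplanes.
* **The cutting lemma** [17], [18, Theorem 6.5.3]. Given $N$ hyperplanes and $1<r<N$, one can subdivide $\mathbb R^d$ into at most $C_dr^d$ generalized simplices with disjoint interiors, so that each interior meets at most $N/r$ of the hyperplanes. A generalized simplex is an intersection of $d+1$ closed halfspaces.
* **Erdős's box theorem** [19]. Given $n$ and $c>0$, if the finite sets $V_1,\dots,V_d$ are all large enough, then any subset of density at least $c$ in $V_1\times\dots\times V_d$ contains a product of $n$-element sets.
* **The product Ramsey theorem** [20]. Given $n$ and a number of colors, if $V_1,\dots,V_d$ are all large enough, then any coloring of $\binom{V_1}2\times\dots\times\binom{V_d}2$ is constant on $\binom{W_1}2\times\dots\times\binom{W_d}2$ for some $n$-element sets $W_k\subset V_k$.

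Assume in this subsection that no hyperplane contains more than $\beta N$ points of $X$, where we take $\beta<1$. Translate $X$ so that no spanned hyperplane passes through the origin. For $w\in\mathbb R^d$ and $x\in X$, put
$$\ell_w(x)=1+w^Tx,\qquad H_x=\{w:\ell_w(x)=0\}.$$
Call $w$ a *vertex* if $\ell_w$ vanishes at $d$ linearly independent points of $X$, and call an ordered tuple of such points a *basis* of $w$. Vertices correspond bijectively to spanned hyperplanes, so their number lies between $\beta'N^d$ and $N^d$.

Any one or two data points at which $\ell_w$ vanishes extend to a basis of the vertex $w$. Hence, for $x\ne x'$,
$$H_x\text{ contains at most }N^{d-1}\text{ vertices},\qquad H_x\cap H_{x'}\text{ contains at most }N^{d-2}.\tag{4}$$
For $\Omega\subset\mathbb R^d$, write $P(\Omega)=\{x\in X:H_x\cap\Omega\ne\emptyset\}$.

**Lemma 4.** *Let $c=\beta'/(4C_d)$. If $M$ is large enough in terms of $d$, and $N>M$, then there are at least $\beta'N^d/(4M^d)$ disjoint open convex sets $\Omega$, each of which has $|P(\Omega)|\le M$ and contains at least $cM^d$ vertices.*

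*Proof.* Apply the cutting lemma to the hyperplanes $H_x$ with $r=N/M$. Consider a vertex in the relative interior of a $k$-dimensional face of a simplex, where $k<d$. It is determined by the face and by $k$ hyperplanes that pass through it without containing the face. Such hyperplanes meet the interior of the simplex, so there are at most $M^{d-1}$ such vertices per face. Each simplex has at most $2^{d+1}$ faces. The boundaries therefore contain at most $2^{d+1}C_dN^d/M\le\beta'N^d/2$ vertices.

Interiors with fewer than $cM^d$ vertices contain at most $\beta'N^d/4$ vertices altogether. At least $\beta'N^d/4$ vertices lie in the other interiors, and each interior contains at most $M^d$. ∎

We call these sets *patches*. Some data points may occur together in many patches, as neighboring points on a curve do. To satisfy (3), we must avoid placing one of them in $G$ and another in $T$. The next lemma finds a chain that respects a given grouping.

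**Lemma 5.** *Let $\kappa\ge2$, and let $M$ be large enough in terms of $d$ and $\kappa$. Let $\Omega$ be a patch, and suppose $P=P(\Omega)$ is partitioned into classes so that*
$$\text{no vertex in }\Omega\text{ lies on }H_x\cap H_{x'}\text{ for distinct }x,x'\text{ in the same class}.\tag{5}$$
*Then there is a union $T$ of classes and a chain of length $\kappa$ on $X\setminus T$ whose affine functions have the form $\ell_u$, for vertices $u\in\Omega$.*

*Proof.* Signs in this proof take values in $\{-,0,+\}$. We begin with a consequence of (5).

$(\ast)$ *Suppose vertices $u,u'\in\Omega$ have bases that share $d-1$ points, one of which is $x$. If $x'\ne x$ is in the class of $x$, then $\ell_u(x')$ and $\ell_{u'}(x')$ have the same nonzero sign.*

Both values are nonzero by (5). The hyperplanes of the shared points intersect in a line through $u$ and $u'$. If the signs differed, $H_{x'}$ would cut this line in a single point between $u$ and $u'$. That point would be a vertex in $\Omega$ on $H_x\cap H_{x'}$, contrary to (5).

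*Step 1: a homogeneous grid.* Let $n=2\kappa+1$. We find points $x_{k,a}$, for $k\in[d]$ and $a\in[n]$, and distinct vertices $v(b)\in\Omega$, for $b\in[n]^d$, such that $(x_{1,b_1},\dots,x_{d,b_d})$ is a basis of $v(b)$. We call $b_k$ the *level* of $v(b)$ in direction $k$. Each direction $k$ will have one of two types.

* **Type I.** The points $x_{k,1},\dots,x_{k,n}$ lie in a single class.
* **Type II.** They lie in distinct classes $Q_{k,1},\dots,Q_{k,n}$ of equal size. Each $Q_{k,a}$ is listed beginning with $x_{k,a}$, and the sign of $\ell_{v(b)}$ at its $t$-th point depends only on $k$, $t$ and the sign of $b_k-a$.

Choose one basis for each vertex in $\Omega$. These tuples have density at least $c$ in $P^d$. Take integers $1=L_0<L_1<\dots<L_{d+1}$, each large enough in terms of its predecessor, $d$ and $\kappa$. Since $|P|^d\ge cM^d$, we may assume $|P|\ge L_{d+1}$.

For each tuple, one of the $d+1$ intervals $(L_i,L_{i+1}]$ contains none of the sizes of its $d$ classes. We can therefore fix $i$ and $I\subset[d]$ so that tuples of density at least $c'=c/((d+1)2^d)$ have class size greater than $L_{i+1}$ in the positions of $I$, and at most $L_i$ in the other positions.

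By averaging, these tuples have density at least $c'$ in some product $V_1\times\dots\times V_d$, where $V_k$ is a single class for $k\in I$ and $V_k=P$ otherwise. Every factor has at least $L_{i+1}$ points. Let $n'$ be large in terms of $L_i$, $d$ and $\kappa$. The box theorem gives a product of $n'L_i$-element sets consisting of such tuples. Keep $n'$ points $x_{k,1},\dots,x_{k,n'}$ in each position, taking them from distinct classes when $k\notin I$. For $k\notin I$, list each of these classes beginning with its chosen point.

Now color each tuple of pairs $(a_1<a_1',\dots,a_d<a_d')$. The color records, for every $k\notin I$, the signs of $\ell_{v(b)}$ on the listed classes of $x_{k,a_k}$ and $x_{k,a_k'}$, for all $2^d$ choices $b\in\prod_j\{a_j,a'_j\}$. The number of colors depends only on $L_i$ and $d$. The product Ramsey theorem gives $n+1$ levels in each direction on which the color is constant. Discard the top level in each direction, so that every remaining level can serve as the lower member of a pair. The directions in $I$ then have type I, and the others have type II.

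When only $b_k$ varies, the vertices $v(b)$ are distinct points on a line. The hyperplane $H_{x_{k,a}}$ meets this line only at level $a$.

*Step 2: slabs.* A *slab* will be a pair of levels in one direction, together with a class. A point $x$ of that class *crosses* the slab if $\ell_{v(b)}(x)$ has opposite nonzero signs at the two levels.

Suppose $k$ has type I. Renumber its levels in their order along one of the lines just described. By $(\ast)$, the sign of $\ell_{v(b)}$ at any point of the class depends only on $b_k$. Form one slab from this class and the levels $1$ and $n$. It is crossed by $x_{k,2},\dots,x_{k,n-1}$.

Suppose $k$ has type II. Let $s_t^-$ and $s_t^+$ be the signs at the $t$-th point of $Q_{k,a}$ for $b_k<a$ and for $b_k>a$. These are nonzero for $t=1$. If one were zero for some $t>1$, then the hyperplane of the $t$-th point of $Q_{k,3}$ would contain two points of a line in direction $k$. It would then contain the vertex at level $3$, contrary to (5). Moreover $s_1^-\ne s_1^+$, since otherwise each of the $n$ vertices on a line would have all the others on one side of it.

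For $j=1,\dots,\kappa$, form a slab from the class $Q_{k,2j}$ and the levels $2j-1$ and $2j+1$. It is crossed by $x_{k,2j}$.

For either type, let $A_k$ be the set of points that cross their slabs in direction $k$. Then $|A_k|\ge\kappa$. By (5), the classes used in different directions are distinct. Let $T$ be the union of the classes that belong to no slab.

*Step 3: vertices through the crossing points.* Take any $(x_1,\dots,x_d)\in A_1\times\dots\times A_d$. Their slabs determine $2^d$ grid vertices, which we call corners. Map $[0,1]^d$ into the convex hull of the corners by multilinear interpolation. Along this map, $\ell_w(x_k)$ has opposite nonzero signs on the two facets of the cube in direction $k$. By the Poincaré–Miranda theorem, these $d$ functions have a common zero $u(x_1,\dots,x_d)$ in the convex hull of the corners, and hence in $\Omega$.

The points $x_k$ are linearly independent. Indeed, a nontrivial relation $\sum_k c_kx_k=0$ would make $\sum_k c_k\ell_w(x_k)$ constant in $w$, whereas this sum takes both signs at the corners. Thus $u(x_1,\dots,x_d)$ is a vertex with basis $(x_1,\dots,x_d)$.

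*Step 4: the chain.* Every $x\in X\setminus T$ outside $A_1\cup\dots\cup A_d$ has a single nonzero sign at all the vertices $u(\cdot)$. There are three cases.

* If $x\notin P$, then $H_x$ misses the convex set $\Omega$.
* If $x$ belongs to a slab of type II, it has the same nonzero sign at all corners.
* If $x$ belongs to a slab of type I, its values at the corners do not take both signs, so neither do its values at the vertices $u(\cdot)$. The latter are nonzero by (5).

Next let $x'\in A_k$ with $x'\ne x_k$. The sign of $\ell_{u(x_1,\dots,x_d)}(x')$ is nonzero and depends only on $x'$ and $x_k$. If the two points belong to different slabs, this follows from the signs at the corners. If they belong to the same slab, it follows from $(\ast)$ by changing the other arguments one at a time.

When only $x_k$ varies, the vertices $u(\cdot)$ are therefore distinct points on a line. Order $A_k$ as $x_k^1,x_k^2,\dots$ along one such line. On this line, $\ell_w(x_k^i)$ changes sign exactly at the $i$-th vertex. For $j\le\kappa$ put
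$$G_j=\{x_1^j,\dots,x_d^j\},\qquad \ell_j=\ell_{u(x_1^j,\dots,x_d^j)}.$$
For $x\in G_i$, the value $\ell_j(x)$ has one nonzero sign for $j<i$, vanishes for $j=i$, and has the opposite sign for $j>i$. At every other point of $X\setminus T$ its sign is nonzero and independent of $j$. Hence (1) holds for a suitable $s$. ∎

### D. The Neuron Count

It remains to choose the classes so that Lemmas 3 and 5 apply together.

**Proposition 2.** *For every $\kappa\ge2$ there is $N_0=N_0(d,\kappa)$ with the following property. If $N\ge N_0$ and no hyperplane contains more than $\beta N$ points of $X$, then $X$ admits a step of rate $(\kappa+6)/(\kappa d)$.*

*Proof.* Fix $M$ large enough for Lemmas 4 and 5, and take the patches of Lemma 4. There are at most $N^d$ of them, since they are disjoint and each contains a vertex. There are at least $2(M^2+1)\rho N^d$ of them, for some $\rho=\rho(d,M)\in(0,1]$. Define
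$$D(x)=\frac{\#\{\Omega:x\in P(\Omega)\}}{N^{d-1}},\qquad D(x,x')=\frac{\#\{\Omega:x,x'\in P(\Omega)\}}{N^{d-1}}.$$

Take $1=\gamma_0>\gamma_1>\dots>\gamma_{M^2+1}>0$, where each term is obtained from its predecessor by the rule (6) below. Each patch gives at most $M^2$ numbers $1/D(x)$ and $D(x,x')$, with $x\ne x'$ in $P(\Omega)$. Hence there is an $i$ such that, for at least $2\rho N^d$ patches, none of these numbers lies in $[\gamma_{i+1},\gamma_i)$. Keep only these patches, without redefining $D$. Write $\gamma=\gamma_i$ and $\gamma'=\gamma_{i+1}$.

Call $x$ *light* if $D(x)\le1/\gamma$, and let $X_0=\{x:D(x)>1/\gamma'\}$. For a kept patch, every point of $P(\Omega)$ is light or lies in $X_0$. Since $\sum_xD(x)\le MN$, we have $|X_0|\le M\gamma'N$.

Join two light points if $D(x,x')\ge\gamma$. Since $\sum_{x'\ne x}D(x,x')\le MD(x)$, this graph has maximum degree at most $M/\gamma^2$. Let $\mathcal Q$ be the family of its nonempty connected sets of at most $M$ points. Then $|\mathcal Q|\le CN$ for some $C=C(M,\gamma)\ge1$. Let $\gamma_*$ be the constant of Lemma 3 for these $M$ and $C$, with $K=\kappa d$ and $A=1/\rho$. The rule defining $\gamma'$ is
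$$\gamma'=\min\Big\{\frac\gamma2,\ \frac{\rho\gamma_*}{2M}\Big\}.\tag{6}$$
It does not involve $X$, and it ensures $|X_0|\le\gamma_*N$.

Discard each patch that contains a vertex on $H_x$ for some $x\in X_0$. Also discard each patch that contains a vertex on $H_x\cap H_{x'}$ for distinct $x,x'$ in a common member of $\mathcal Q$. By (4), this removes at most
$$M\gamma'N^d+CM^2N^{d-1}\le\rho N^d$$
patches when $N$ is large. At least $\rho N^d$ remain.

For each remaining patch, partition the light points of $P(\Omega)$ into the connected components of the graph induced on them. Make each point of $P(\Omega)\cap X_0$ a class by itself. Condition (5) holds, so Lemmas 5 and 2 give a $(\kappa+3)$-block $(G,T)$ with $|G|=\kappa d$. For each $x\in G$, the hyperplane $H_x$ contains a vertex in $\Omega$. In particular, $x$ is light. Let $\mathcal T\subset\mathcal Q$ consist of the classes of light points contained in $T$.

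Choose a remaining patch uniformly at random. By (4), $\Pr[x\in G]\le1/(\rho N)$. Suppose that $x\in G$ and $Q\in\mathcal T$ for some remaining patch, and pick $x'\in Q$. The light points $x$ and $x'$ lie in different classes of that patch, so $D(x,x')<\gamma$. By the choice of the kept patches, $D(x,x')<\gamma'$. It follows that
$$\Pr[x\in G,\ Q\in\mathcal T]\le\frac{\gamma'N^{d-1}}{\rho N^d}\le\frac{\gamma_*}N .$$
Thus (3) holds, and Lemma 3 gives the result. ∎

We can now state the first main result.

**Theorem 1.** *For every $d\ge2$ and $\varepsilon>0$ there is $\delta>0$ with the following property. If $X\subset\mathbb R^d$ has $N$ points and no hyperplane contains more than $\delta N$ of them, then*
$$\frac N{d+1}\le m(X)\le(1+\varepsilon)\frac Nd .$$
*In particular, these bounds hold for every set of $N\ge d/\delta$ points in general position.*

*Proof.* Take an integer $\kappa\ge\max\{2,12/\varepsilon\}$, and put $\eta=\varepsilon/(6d)$ and $\delta=\eta\min\{\beta,1/N_0\}$. Some hyperplane contains a point of $X$, so $\delta N\ge1$ and hence $\eta N\ge N_0$. Every subset of $X$ with at least $\eta N$ points thus satisfies the hypotheses of Proposition 2. By (2),
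$$m(X)\le\Big(1+\frac6\kappa\Big)\frac Nd+3\eta N\le(1+\varepsilon)\frac Nd .$$
The lower bound is Proposition 1. ∎

The constant $\delta$ comes from repeated Ramsey arguments and is extremely small. Theorem 1 is therefore a statement about large $N$ in fixed dimension. For points in general position with arbitrary $N$ and $d$, the bound we obtain is that of Proposition 1.

## IV. An Extension to Well Spread Sets

A chain spends one of the $d+1$ parameters of each neuron on controlling the sign of the next residual. For well spread data this parameter can be recovered. For $a>0$, call an $N$-point set *$a$-spread* if it lies in the unit ball and its points are at distance at least $aN^{-1/d}$ from one another.

We first exhibit an open set of configurations on which every parameter is used. Write $z^{(k)}$ for the $k$-th coordinate of $z$, and put $\psi_j(z)=z^{(d)}+jz^{(1)}$.

**Lemma 6.** *Let $\kappa\ge2$ and $K=\kappa(d+1)$. There are points $z_1,\dots,z_K\in\mathbb R^d$ and $r>0$ with the following property. For any points $z_i'$ with $\|z_i'-z_i\|\le r$ and any labels $y_i$, there are $t>0$ and affine functions $g_1,\dots,g_\kappa$ such that*
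$$t\Big(\sum_{j=1}^\kappa|g_j(z_i')|-1\Big)=y_i\qquad(i=1,\dots,K),$$
*and each coefficient of $g_j$ is within $1/2$ of the corresponding coefficient of $\psi_j$.*

*Proof.* The hyperplanes $\psi_j=0$ divide $\mathbb R^d$ into $2\kappa$ open wedges, which we index by their sign vectors $s\in\{\pm1\}^\kappa$. The function $u_s=\sum_js_j\psi_j$ is linear and is positive on the wedge $s$. The part $Z_s$ of that wedge on which $u_s=1$ is a nonempty relatively open subset of a hyperplane.

Suppose that affine functions $g_j$ satisfy $\sum_js_jg_j=0$ on $Z_s$ for every wedge $s$. Then $\sum_js_jg_j=\lambda_s(u_s-1)$ for some scalars $\lambda_s$. Comparing the wedges $s$ and $-s$ gives $\lambda_s(u_s-1)=\lambda_{-s}(u_s+1)$, which forces $\lambda_s=0$. For each $j$, some two wedges differ only in the sign $s_j$, so $g_j=0$.

The space of tuples $(g_j)$ has dimension $K$. We can therefore choose points $z_i\in Z_{s^i}$, for $i=1,\dots,K$, such that the linear system
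$$\sum_js^i_j\,g_j(z_i')=1+y_i/t\qquad(i=1,\dots,K)$$
is nonsingular when all $z_i'=z_i$. With every right-hand side equal to $1$, its solution is then $g_j=\psi_j$. For small $r$ and large $t$, the solution remains close to $(\psi_j)$, and $g_j(z_i')$ has sign $s_j^i$. ∎

**Proposition 3.** *Fix $a>0$ and $\kappa\ge2$. Every sufficiently large $a$-spread set $X$ admits a step of rate $(\kappa+9)/(\kappa(d+1))$.*

*Proof.* We look for a copy of the configuration of Lemma 6 inside a thin random slab. Let $n$ be an integer, to be fixed independently of $N$, and put $\Lambda=n^d\le N$. Choose a uniformly random orthogonal matrix $O$ and, independently, a uniform $b\in[-2,2]$. Define
$$\Phi(x)=\Big((Ox)^{(1)},\dots,(Ox)^{(d-1)},\ \frac N\Lambda\big((Ox)^{(d)}-b\big)\Big).$$
Given $O$, each point of $X$ is mapped into $[-1,1]^d$ with probability $\Lambda/(2N)$. Partition this cube into $\Lambda$ equal cubical cells, and let $N_e$ count the points mapped into the cell $e$. Then $\mathbb E\sum_eN_e=\Lambda/2$.

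The constants $c_1,c_2,\dots$ below are positive and depend only on $a$ and $d$. Since $d\ge2$, for $x\ne x'$ and $\tau>0$ we have
$$\Pr\big[|(O(x-x'))^{(d)}|\le\tau\big]\le \frac{c_1\tau}{\|x-x'\|}.\tag{7}$$
By a volume comparison, at most $c_2N\tau^d$ other points of $X$ lie within distance $\tau$ of $x$. Summing over dyadic shells gives
$$\sum_{x':\,0<\|x-x'\|\le\tau}\frac1{\|x-x'\|}\le c_3N\tau^{d-1}.$$
Two points mapped into one cell satisfy $\|x-x'\|\le2\sqrt d/n$ and $|(O(x-x'))^{(d)}|\le2\Lambda/(nN)$. Hence
$$\mathbb E\sum_eN_e^2\le\frac\Lambda2+N\cdot\frac\Lambda{2N}\cdot\frac{2c_1\Lambda}{nN}\cdot c_3N\Big(\frac{2\sqrt d}n\Big)^{d-1}\le c_4\Lambda .$$
By the Cauchy–Schwarz inequality, the expected number of occupied cells is at least $\Lambda/(4c_4)$. With $c_5=1/(8c_4)$, it follows that at least $c_5\Lambda$ cells are occupied with probability at least $c_5$.

Take $z_i$ and $r$ from Lemma 6, reducing $r$ so that the balls of radius $r$ about the $z_i$ are disjoint. Choose $S$ with all $z_i\in[-S,S]^d$, and an integer $k\ge2$ with $2S\sqrt d/k\le r$. Now fix $n=k^\nu$, where $(1-k^{-d})^\nu<c_5$.

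The cells arise from $\nu$ rounds of subdividing cubes into $k^d$ equal children. If every subdivided cube had a child with no occupied cell, fewer than $c_5\Lambda$ cells would be occupied. So with probability at least $c_5$, some cube has a point of $\Phi(X)$ in each of its children. Let $\Psi$ be the homothety taking that cube onto $[-S,S]^d$. Its ratio lies in $[S,Sn]$. There is then a set $G\subset X$ of $K$ points whose images under $\Psi\Phi$ can serve as the $z_i'$ of Lemma 6.

For any labels on $G$, Lemma 6 gives an interpolant
$$F=t\Big(\sum_j|g_j\circ\Psi\Phi|-1\Big).$$
Since $(1-\alpha)|g|=2\sigma(g)-(1+\alpha)g$, it consists of $\kappa$ neurons plus an affine function.

The first $d-1$ coordinates of $\Psi\Phi(x)$ are bounded by $2Sn$ on $X$. Each $g_j$ has coefficients bounded by $\kappa+1$, and its coefficient of $z^{(d)}$ is at least $1/2$. Hence there is $J>1$, depending only on $a$, $d$ and $\kappa$, such that on $X$ every $g_j\circ\Psi\Phi$ is positive where $\Phi^{(d)}>J$ and negative where $\Phi^{(d)}<-J$. On each of these two parts of $X$, the function $F$ is affine. We cancel it there by Lemma 1(a), using four neurons, and use two more for all the affine terms. Thus $(G,T)$ is a $(\kappa+6)$-block, where
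$$T=\{x\in X:|\Phi(x)^{(d)}|\le J\}\setminus G.$$

The expected number of points with $|\Phi^{(d)}|\le J$ is at most $J\Lambda/2$. Put $M=\lceil J\Lambda/c_5\rceil$. By Markov's inequality, with probability at least $c_5/2$ the block exists and $|T|\le M$. Condition on this event. Then $\Pr[x\in G]\le\Lambda/(c_5N)$, and (7) gives
$$\Pr[x\in G,\ x'\in T]\le\frac{\Lambda}{c_5N}\cdot\frac{c_1(J+1)\Lambda}{aN^{1-1/d}}=o(1/N).$$
For large $N$, Lemma 3 applies with $X_0=\emptyset$, with $\mathcal Q$ the singletons of $X$, and with $\mathcal T$ the singletons of $T$. ∎

**Theorem 2.** *Fix $d\ge2$ and $a,\varepsilon>0$. For all sufficiently large $N$, every $a$-spread set $X$ of $N$ points satisfies*
$$\frac N{d+1}\le m(X)\le(1+\varepsilon)\frac N{d+1}.$$

*Proof.* Take an integer $\kappa\ge\max\{2,18/\varepsilon\}$ and put $\eta=\varepsilon/(6(d+1))$. Every subset of $X$ with at least $\eta N$ points is $a\eta^{1/d}$-spread. The upper bound follows from Proposition 3 and (2). The lower bound is Proposition 1. ∎

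## V. Examples

The grid $\{1,\dots,n\}^d$ is far from general position. After rescaling, which does not change $m(X)$, it is $a$-spread with $a$ depending only on $d$. Fitting arbitrary real values on it therefore takes $(1+o(1))n^d/(d+1)$ neurons. For an $n\times n$ image viewed as a function of the pixel coordinates, the count is $(1+o(1))n^2/3$.

Now take points on a fixed irreducible algebraic curve that lies in no hyperplane. Each hyperplane contains a bounded number of them. Theorem 1 gives $(1+o(1))N/d$ neurons, however unevenly the points are spaced.

Some restriction on hyperplanes is necessary. If $N$ collinear points have labels of alternating sign, an interpolant needs at least $N-1$ linear pieces along the line. Hence $m(X)\ge N-2$ in every dimension.

## VI. Conclusions and Future Directions

In fixed dimension, and as $m\to\infty$, a shallow leaky ReLU network with $m$ neurons fits arbitrary real labels on any $(1-o(1))md$ points in general position. This matches Baum's count for binary labels and threshold neurons. By the parameter count, the leading constant one cannot be replaced by a larger constant that is valid in all dimensions. On well spread sets the capacity is $(1-o(1))m(d+1)$, which is asymptotically exact in each dimension $d\ge2$.

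Two questions remain. For arbitrary sets in general position, our upper and lower bounds differ by the factor $1+1/d$, and we do not know whether it can be removed. We also do not know whether $(1+\varepsilon)N/d$ neurons suffice for all such sets once $N/d$ exceeds a constant that depends only on $\varepsilon$. Proving this by the present method would require, in particular, a substitute for the Ramsey argument in Lemma 5.
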